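# How tracking the average changes consistency in event-triggered consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meister, Antunes, and Allgöwer showed that letting the controllers of $n$ noisy single-integrator agents read their local state at every event improves consensus performance, but makes level-triggering inconsistent for large $n$. Their cost does not depend on the value on which the agents agree. We ask what happens if the agents must also track the average of their disturbances. For a complete, delay-free communication graph and symmetric triggering schemes, we prove that the optimal cost at each time is an explicit convex combination of the consensus costs with and without local information. For the mean-square tracking error, both level-triggering rules of that work are then inconsistent in large networks. Their costs tend to $7/6$ and $3/2$ times the optimal time-triggered cost at the same rate. In contrast, the best ratio among all symmetric schemes is $2/3+(1+o(1))\ln n/(3\pi n)$. Both terms are attained by periodically serving the agent with the largest unsent increment. This scheme is consistent for every $n\ge2$ and can be approximated arbitrarily well with local timers.

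## 1 Introduction

Event-triggered control (ETC) uses the state to decide when to communicate, whereas time-triggered control (TTC) follows a fixed schedule. An ETC scheme is called consistent if it performs at least as well as TTC at the same average rate [1]. For one noisy integrator, level-triggering reduces the cost by a factor of three [3].

For consensus, the answer depends on the available information. Level-triggering is consistent in the setting of [2], but not for many agents in that of [9]. Meister, Antunes, and Allgöwer [8] explained the difference. If the controllers use only broadcast information, the factor of three persists. If they also read their local state at every event, the periodic cost drops by a factor of $n$, and level-triggering eventually loses its advantage.

These works measure disagreement alone. As [8, Remark 4] points out, this admits trivial solutions such as resetting every agent to the origin. It also hides a side effect of local information: a correction that the other agents do not know about cannot be compensated by them, so it moves the network average. This matters in dynamic average consensus, where the average is the quantity to be computed [7]. Event-triggered algorithms for that task exist, e.g., [6], but we know of no result identifying their best achievable performance relative to TTC.

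We therefore ask how much of the benefit of local information survives when the average has a price, and which triggering schemes are then consistent. For symmetric schemes on a complete graph, our main contributions are: (a) We derive the optimal control input and show that its cost is a convex combination of the two costs in [8]. If the average must be preserved exactly, local information is worthless. (b) We show that, for the mean-square tracking error, both level-triggering rules in [8] are inconsistent for large $n$. (c) We give a scheme that is consistent for every $n\geq2$. For each fixed positive price, we determine the optimal cost ratio up to $o(\ln n/n)$. The lower bound also covers centralized symmetric schemes.

Several ingredients come from earlier work. Serving the largest error is the try-once-discard protocol [15], and selection by timers is standard [11]. The fourth-moment identity in Appendix B is familiar from the sampling of a single Wiener process [13]. Particle systems that return the farthest particle to the origin at Poisson times appear in [5,14]. Their $\ln n/n$ edge variance was predicted by a Langevin approximation in [14], following [12]. We prove the estimate needed for periodic returns directly. Our converse shows that no symmetric scheme can avoid the resulting cost.

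Section 2 states the problem, and Section 3 derives the optimal inputs. Section 4 contains the consistency analysis, and Section 5 an example. Section 6 concludes.

*Notation:* The vector of ones is $1_n$, and $L=nI_n-1_n1_n^\top$ is the Laplacian of the complete graph. For $y\in\mathbb R^n$, $\bar y$ is the mean of its entries and $|y|$ its Euclidean norm. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbb 1_{\mathcal A}]$, and $\mu(f)=\int f\,\mathrm d\mu$. Total variation is denoted by $\mathrm{TV}$. Constants $C$ may change between lines but depend neither on $n$ nor on the scheme.

## 2 Problem formulation

### 2.1 Setup

Consider $n\ge2$ agents with
$$\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0,$$
where the $v_i$ are independent standard Wiener processes. Inputs may be impulsive, so we work with the accumulated input $U_i=x_i-v_i$. Every broadcast reaches all agents without delay. For a weight $\gamma\geq0$, the performance measure is
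$$J_\gamma:=\limsup_{H\to\infty}\frac1H\int_0^H\mathbb E\big[x^\top Lx+\gamma(1_n^\top U)^2\big]\,\mathrm dt. \tag{1}$$
The case $\gamma=0$ is the cost in [8]. Since $1_n^\top U=n(\bar x-\bar v)$, the second term penalizes moving the average. For $\gamma=1$,
$$x^\top Lx+(1_n^\top U)^2=n\sum_{i=1}^n(x_i-\bar v)^2 .$$
Thus $J_1$ is, up to normalization, the mean-square error of dynamic average consensus with reference signals $v_i$.

### 2.2 Triggering instants

A scheme assigns to each agent $i$ an increasing sequence of stopping times $(t_k^i)_{k\ge1}$ at which it broadcasts, with $t_0^i=0$. The underlying filtration $(\mathcal F_t)$ is generated by $v$ and an independent public random seed. A scheme is *decentralized* if each agent decides using only its own path, the clock, the seed, and past broadcasts.

The sequence $(t_k)_k$ lists all broadcasts in order, counting simultaneous ones separately. If $N(H)$ is their number up to time $H$, the rate is $r:=\limsup_{H\to\infty}\mathbb E[N(H)]/H$. We assume $0<r<\infty$.

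Let $z_i(t)$ be the value of $v_i$ at the latest instant $t_k^i\le t$. The *unsent increment* is $e_i:=v_i-z_i$. As in [8], we restrict attention to symmetric rules, in the following sense.

**Definition 1 (Symmetric scheme)** *A scheme is symmetric if, for all $i$ and $k\ge0$, replacing $v_i(s)$ by $2v_i(t_k^i)-v_i(s)$ for $s\ge t_k^i$ almost surely changes no triggering instant of any agent up to and including $t_{k+1}^i$.*

Deterministic schedules and all specific schemes below are symmetric.

### 2.3 Information scenarios

We use the two scenarios of [8], expressed in terms of $v_i=x_i-U_i$.

1. The $\sigma$-field $\mathcal I_t^{\rm b}$ is generated by the seed, the instants and senders of all broadcasts up to $t$, and the path of each $v_j$ up to the latest broadcast of agent $j$.
2. The $\sigma$-field $\mathcal I_{t,i}^{\rm bl}$ additionally contains the path of $v_i$ up to the latest broadcast of any agent.

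Unless stated otherwise, an input is admissible if each $U_i(t)$ is $\mathcal I_{t,i}^{\rm bl}$-measurable. Each scheme is evaluated with its optimal admissible input.

**Definition 2 (Consistency)** *Let $R_\gamma$ be the cost (1) of a scheme divided by the smallest cost of a deterministic schedule with the same rate. The scheme is consistent if $R_\gamma\le1$.*

## 3 Optimal control inputs

Put $\hat e_i(t):=\mathbb E[e_i(t)\mid\mathcal I_{t,i}^{\rm bl}]$ and
$$q^{\rm b}(t):=(n-1)\,\mathbb E|e(t)|^2,\qquad q^{\rm bl}(t):=(n-1)\,\mathbb E|e(t)-\hat e(t)|^2 .$$

**Theorem 3** *Consider a symmetric scheme and let $\alpha:=\gamma/(n-1+\gamma)$. At every time $t$, the minimum of the expectation in (1) over admissible inputs is*
$$\alpha\, q^{\rm b}(t)+(1-\alpha)\,q^{\rm bl}(t). \tag{2}$$
*It is attained by*
$$U_i=\bar z-z_i-(1-\alpha)\hat e_i . \tag{3}$$
*If the inputs may use only $\mathcal I_t^{\rm b}$, or if they must satisfy $1_n^\top U=0$, the minimum is $q^{\rm b}(t)$ and is attained by $U_i=\bar z-z_i$.*

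**PROOF.** Fix $t$ and write $U_i=\bar z-z_i+W_i$. The quantity inside the expectation becomes
$$(e+W)^\top L(e+W)+\gamma(1_n^\top W)^2 .$$

Let $S_i$ reflect $v_i$ after the latest instant $t_k^i\le t$. On $\{t_k^i\le t<t_{k+1}^i\}$, this is reflection at a stopping time, and by Definition 1 it preserves that event. Hence the $S_i$ are commuting, measure-preserving involutions. The map $S_i$ fixes the data generating $\mathcal I_t^{\rm b}$ and $\mathcal I_{t,j}^{\rm bl}$ for $j\neq i$. It maps $\mathcal I_{t,i}^{\rm bl}$ to itself and reverses the signs of $e_i$ and $\hat e_i$.

Set $W_i^\pm=(W_i\pm W_i\circ S_i)/2$. Averaging over all $2^n$ combinations of reflections leaves the expectation unchanged and removes the mixed terms. This gives
$$(W^+)^\top(L+\gamma1_n1_n^\top)W^++\sum_i\big[(n-1)(e_i+W_i^-)^2+\gamma(W_i^-)^2\big].$$
The first term is nonnegative. Since $W_i^-$ is $\mathcal I_{t,i}^{\rm bl}$-measurable, the expectation of the $i$th summand is minimized by $W_i^-=-(1-\alpha)\hat e_i$. The minimum is
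$$(n-1)\big(\mathbb E(e_i-\hat e_i)^2+\alpha\,\mathbb E\hat e_i^2\big).$$
With $\mathbb E\hat e_i^2=\mathbb Ee_i^2-\mathbb E(e_i-\hat e_i)^2$, we obtain (2). The input (3) has $W^+=0$ and attains this value.

If the inputs use only $\mathcal I_t^{\rm b}$, then $W^-=0$. If $1_n^\top U=0$, the lower bound (2) holds for every $\gamma$, and we let $\gamma\to\infty$. In both cases the bound is $q^{\rm b}(t)$, attained by $W=0$. ∎

The optimal controller thus applies only the fraction $1-\alpha$ of the local correction. Taking $\gamma=0$ shows that the upper long-run averages $J^{\rm b}$ and $J^{\rm bl}$ of $q^{\rm b}$ and $q^{\rm bl}$ are the consensus costs of the scheme in the two scenarios of [8].

## 4 Consistency analysis

### 4.1 Time-triggered baseline

**Proposition 4** *Among deterministic schedules of rate $r$, round robin with one broadcast every $1/r$ time units is optimal for every $\gamma\ge0$. Its cost is $\alpha J^{\rm b}_{\rm TT}+(1-\alpha)J^{\rm bl}_{\rm TT}$, where*
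$$J_{\rm TT}^{\rm bl}=\frac{n(n-1)}{2r},\qquad J_{\rm TT}^{\rm b}=nJ_{\rm TT}^{\rm bl}.$$

**PROOF.** A gap of length $s$ contributes $s^2/2$ to the integrated error variance. By the Cauchy–Schwarz inequality,
$$\int_0^H\mathbb E|e|^2\,\mathrm dt\ge\frac{(nH)^2}{2(N(H)+n)},\qquad \int_0^H\mathbb E|e-\hat e|^2\,\mathrm dt\ge\frac{nH^2}{2(N(H)+1)}.$$
Round robin attains both bounds asymptotically. ∎

Define $R^{\rm b}:=J^{\rm b}/J^{\rm b}_{\rm TT}$ and $R^{\rm bl}:=J^{\rm bl}/J^{\rm bl}_{\rm TT}$. Whenever one of the two time averages converges, Theorem 3 yields
$$R_\gamma=wR^{\rm b}+(1-w)R^{\rm bl},\qquad w:=\frac{\gamma n}{\gamma n+n-1}. \tag{4}$$
For fixed $\gamma>0$, the weight $\alpha$ is of order $1/n$, which offsets the factor $n$ between the two periodic costs. Hence $w=\gamma/(1+\gamma)+O(1/n)$, and both scenarios remain relevant in large networks. By Brownian scaling, all these ratios are unchanged when a scheme is rescaled in time.

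### 4.2 Level-triggering rules

The two rules in [8] generate the following instants.

- *Rule B:* agent $i$ broadcasts when $|e_i|$ reaches $\Delta$.
- *Rule BL:* agent $i$ broadcasts when the increment of $v_i$ since the latest broadcast of any agent reaches $\Delta$ in modulus.

In [8], each rule is evaluated in its own scenario. Equation (4) also requires its cost in the other one.

**Theorem 5** *As $n\to\infty$, for any choice of the common threshold $\Delta>0$,*
$$(R^{\rm b},R^{\rm bl})\to(1/3,\,2)\ \text{ under Rule B},\qquad (R^{\rm b},R^{\rm bl})\to(2,\,1)\ \text{ under Rule BL}.$$
*For fixed $\gamma$, the ratio $R_\gamma$ therefore tends to $\frac{6+\gamma}{3(1+\gamma)}$ and $\frac{1+2\gamma}{1+\gamma}$, respectively. If $0<\gamma<3/2$, both rules are inconsistent for all sufficiently large $n$.*

The proof is in Appendix A.

### 4.3 An asymptotically optimal scheme

In the *maximum-error-first* (MEF) scheme, the agent with the largest $|e_i|$ broadcasts at each time $k/r$. The input (3) is then impulsive, and each message needs to contain only the sender's unsent increment.

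MEF has a decentralized version with a parameter $\zeta\in(0,1/2]$. At time $k/r$, each agent starts a timer of length $\zeta/(r(1+|e_i(k/r)|))$. The agent whose timer expires first broadcasts, and the others cancel their timers.

**Proposition 6** *For every $n\ge2$, MEF satisfies $R^{\rm bl}=1$ and $R^{\rm b}<1$. Hence $R_\gamma<1$ for all $\gamma>0$. As $\zeta\to0$, the upper limit of $R_\gamma$ for the timer version is at most its value for MEF.*

**PROOF.** Take $r=n$. The instants $t_k$ are deterministic, so $R^{\rm bl}=1$. The vectors $X_k=e(t_k^-)$ satisfy $X_{k+1}=\Pi(X_k)+\xi_k$. Here $\Pi$ sets the entry of largest modulus to zero, and the $\xi_k\sim\mathcal N(0,I_n/n)$ are independent. Since $|\Pi(X)|\le\sqrt{1-1/n}\,|X|$, every moment is bounded in $k$. The transition density is bounded below on compact sets, so the chain is geometrically ergodic by the drift criterion [10, Ch. 15].

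For a centered Gaussian $\xi$, the variable $|y+\xi|$ is stochastically increasing in $|y|$. In each slot, pair the agents under MEF and round robin by the rank of $|e_i|$, and use the quantile coupling. Setting the largest modulus to zero gives a sorted vector no larger than setting any other to zero. By induction, the sorted moduli under MEF never exceed those under round robin.

Just before an event $k\ge n$, the round-robin errors are independent variables $Y_j\sim\mathcal N(0,j/n)$, $j=1,\dots,n$. After that event, $\mathbb E|e|^2$ is therefore smaller under MEF by at least $\mathbb E\max_jY_j^2-\mathbb EY_n^2>0$. Between events it grows at rate $n$ under both schemes. Thus $R^{\rm b}<1$.

For the timer version, $v_i(k/n)$ is available to controller $i$ from time $(k+\zeta)/n$ on, so $R^{\rm bl}\le1+2\zeta$. The chain $e(k/n)$ follows the recursion above, except that the sender's noise variance is multiplied by a factor in $[1-\zeta,1]$. It is again ergodic, with moments bounded uniformly in $\zeta$. Its kernel converges to the MEF kernel in total variation, uniformly in the state. Geometric ergodicity of MEF then gives convergence of the invariant laws and their second moments, and hence of $R^{\rm b}$. ∎

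**Proposition 7** *Under MEF, as $n\to\infty$,*
$$R^{\rm b}=\frac13+\Big(\frac{2}{3\pi}+o(1)\Big)\frac{\ln n}{n}.$$

**Proposition 8** *Fix $\gamma\in(0,\infty)$. Uniformly over all symmetric schemes, as $n\to\infty$,*
$$R_\gamma\ge1-\frac{2w}3+\Big(\frac{2w}{3\pi}-o(1)\Big)\frac{\ln n}{n}.$$

These are proved in Appendices C and D with the tools of Appendix B. Together they give the main result.

**Theorem 9** *Fix $\gamma\in(0,\infty)$. As $n\to\infty$, the infimum of $R_\gamma$ over all symmetric schemes is*
$$\frac{3+\gamma}{3(1+\gamma)}+\Big(\frac{2\gamma}{3\pi(1+\gamma)}+o(1)\Big)\frac{\ln n}{n}.$$
*The same expansion holds for MEF and for the infimum over decentralized symmetric schemes.*

**PROOF.** Propositions 6 and 7 and (4) give the upper bounds, and Proposition 8 gives the lower bound. Finally, substitute $w=\gamma/(1+\gamma)+O(1/n)$. ∎

### 4.4 Relating the results

The two ratios in (4) reward different things. A small $R^{\rm b}$ requires choosing the right sender. In a large network, a small $R^{\rm bl}$ requires evenly spaced events. Rule B chooses senders well, but its events are nearly Poisson. Rule BL is nearly periodic, but its senders are independent and uniformly distributed. Each defect costs a factor of two. MEF avoids both by taking the time from the clock and the sender from the state.

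The logarithm is the price of meeting both requirements at once. By (B.1) and (D.1) below, the infimum of $R^{\rm b}$ alone is exactly $1/3$, and that of $R^{\rm bl}$ alone is $1+O(1/n)$. Neither contains a term of order $\ln n/n$.

## 5 Example

Table 1 specializes the results to dynamic average consensus, where $\gamma=1$ and $w=n/(2n-1)$. Rule B goes from a threefold advantage under broadcast information to a loss of one sixth, whereas MEF saves one third of the periodic cost.

*Table 1. Limits of the cost ratios as $n\to\infty$.*

| Scheme | $R^{\rm b}$ | $R^{\rm bl}$ | $R_1$ |
|---|---|---|---|
| Round robin | 1 | 1 | 1 |
| Rule B | 1/3 | 2 | 7/6 |
| Rule BL | 2 | 1 | 3/2 |
| MEF | 1/3 | 1 | 2/3 |

For finite networks, one can insert the simulation data of [8, Table 1] into (A.1) and (4). For Rule BL, this gives $R_1\approx0.7$, $1.1$, and $1.4$ for $n=3$, $10$, and $50$. These estimates inherit the errors of that simulation. They suggest that Rule BL is already inconsistent for tracking at $n=10$, where it is still consistent for disagreement alone.

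## 6 Conclusions

Putting a price on the network average joins the two information scenarios of [8] in a single cost. For the tracking error, both level-triggering rules lose consistency in large networks. A suitable scheme nevertheless saves one third of the periodic cost in the limit, and we have found the sharp rate at which this limit can be approached. The results assume symmetric schemes and a complete, delay-free graph. Asymmetric rules, delays, and the exact optimum for finite $n$ remain open.

## A Proof of Theorem 5

By scaling, let $\Delta=1$.

*Rule B.* Here $r=n$ and $R^{\rm b}=1/3$ [8, Theorem 9]. The ratio $R^{\rm bl}$ is the upper time average of $2n\eta(t)$, where $\eta:=\mathbb E(e_1-\hat e_1)^2$. Let $A_j$ be the time since the latest instant $t_k^j\le t$. Put $A=\min_{j\ge2}A_j$, which is independent of $v_1$. Controller 1 knows $v_1(t-A)$, so $\eta\le\mathbb EA$.

Condition on $v_2,\dots,v_n$, with $A=s$. On $\{A_1\ge s\}$, the optimal estimate of $v_1(t)$ agrees with a function $Z$ of $v_1$ on $[0,t-s]$. The subsequent increment is an independent centered Gaussian. Thus, for $K>0$,
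$$\mathbb E\min\{(v_1(t)-Z)^2,Ks\}\ge s\,m_K,\qquad m_K:=\mathbb E\min\{\xi^2,K\},\quad \xi\sim\mathcal N(0,1).$$
Removing the event $\{A_1<s\}$ gives
$$m_K\,\mathbb EA-K\,\mathbb E[A;A_1<A]\le\eta\le\mathbb EA .$$

The exit time $\tau$ from $(-1,1)$ has mean one and an exponential tail. By the renewal theorem, as $t\to\infty$ the $A_j$ converge in law, with all moments, to independent variables with density $\mathbb P(\tau>s)$. In this limit,
$$\mathbb P(nA>y)=\Big(1-\int_0^{y/n}\mathbb P(\tau>s)\,\mathrm ds\Big)^{n-1}.$$
This tends to $e^{-y}$ and is at most $e^{-cy}$ for some $c>0$. Hence $n\mathbb EA\to1$ and $n\mathbb E[A;A_1<A]\le\|nA\|_2/\sqrt n\to0$. Letting $K\to\infty$ proves $R^{\rm bl}\to2$.

*Rule BL.* Let $T$ be the inter-event time. Reflection at the latest event shows that the optimal estimate of $v_i(t)$ is its value at that event. Thus $J^{\rm bl}$ is the cost studied in [9]. There it is shown that $\mathbb ET\sim1/(2\ln n)$ and $J^{\rm bl}\sim n(n-1)/(4\ln n)$, so $R^{\rm bl}\to1$.

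In each cycle, agent 1 is the sender with probability $1/n$. Its increment over the cycle is independent of the past and symmetric given the sender. It has second moment $\mathbb ET$, and modulus $\Delta$ when agent 1 sends. Therefore
$$\mathbb Ee_1(t_{k+1})^2=(1-1/n)\,\mathbb Ee_1(t_k)^2+\mathbb ET-\Delta^2/n,$$
with limit $n\mathbb ET-\Delta^2$. By the renewal-reward theorem, the time average of $\mathbb Ee_1^2$ is this limit plus $R^{\rm bl}\mathbb ET/2$. Dividing by $n\mathbb ET/2$ gives
$$R^{\rm b}=2-\frac{2\Delta^2}{n\,\mathbb ET}+\frac{R^{\rm bl}}n\longrightarrow2. \tag{A.1}$$
∎

## B Steady-state identities

From now on, $n$ is large and
$$r=n,\qquad h=1/n,\qquad \varepsilon=n^{-1/2},\qquad \sigma^2=\ln n/n.$$
We consider error processes on the whole time axis whose law is periodic in time and whose moments are finite. Let $\mu_t=h\sum_i\delta_{e_i(t)}$, and let $\rho$ be the time average of $\mathbb E\mu_t$. Let $b_k$ be the modulus of the increment sent at $t_k$. We write $\mathbb E^0$ for the expectation at a typical broadcast (Palm expectation).

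**Moments.** For even $f\in C^2$ with $f''$ of polynomial growth, Itô's formula over one period gives $\mathbb E^0[f(b)-f(0)]=\rho(f'')/2$. Hence $\rho$ acts on even functions through the density $\mathbb E^0(b-|y|)_+$. Taking $f=y^2$ and $f=y^4$, and using $R^{\rm b}=2\rho(y^2)$, we get
$$\mathbb E^0b^2=1,\qquad R^{\rm b}=\tfrac13+\tfrac13\,\mathbb E^0(b^2-1)^2. \tag{B.1}$$

**Test functions.** Let $g_u$ be the $\mathcal N(0,u)$ density. For $a\ge1/2$, put
$$\phi_u^a(y)=\sum_{j\in\mathbb Z}g_u(y-(2j+1)a),\qquad d_a(y)=\operatorname{dist}(y,(2\mathbb Z+1)a).$$
This is the heat kernel on a circle of length $2a$. It is even, satisfies $\partial_u\phi=\phi''/2$, and is a nonincreasing function of $d_a(y)$. Its Fourier series gives
$$\int_0^\infty[\phi_u^a(a)-\phi_u^a(y)]\,\mathrm du=d_a(y)-\frac{d_a(y)^2}{2a}. \tag{B.2}$$
Uniformly in $a$, and for $0\le m\le3$,
$$\begin{aligned}
&|\partial_y^m(\phi_u^a-\tfrac1{2a})|\le Cu^{-(m+1)/2}&&(u>0),\\
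&|\partial_y^m\phi_u^a|\le C(u+d_a^2)^{-(m+1)/2},\qquad (\partial_y\phi_u^a)^2\le Cu^{-3/2}\phi_u^a&&(u\le1).
\end{aligned} \tag{B.3}$$
The first bound holds because a lattice sum differs from its normalized integral by at most the total variation of the summand. The second follows from Gaussian decay. The third follows from $(\sum g_u')^2\le\sum g_u\cdot\sum (g_u')^2/g_u$.

Let $a\le2$ and $\kappa:=\mathbb E^0|b^2-1|+|a-1|$. For even, $2a$-periodic $f\ge0$, comparing $(b-|y|)_+$ with $(a-|y|)_+$ gives
$$\rho(f)=2\int_0^as f(a-s)\,\mathrm ds+O\Big(\kappa\int_0^{2a}f\Big). \tag{B.4}$$
Since $2\int_0^\infty s\,g_u'(s)^2\,\mathrm ds=1/(2\pi u)$, it follows that
$$\rho\big((\partial_y\phi_u^a)^2\big)=\frac1{2\pi u}+O(1+\kappa u^{-3/2}),\qquad u\le1. \tag{B.5}$$

**Balance equation.** For $t'<t$, Itô's formula gives
$$\mu_t(\phi_u^a)=\mu_{t'}(\phi^a_{u+t-t'})+M-h\sum_{t'<t_k\le t}\big[\phi^a_{u+t-t_k}(b_k)-\phi^a_{u+t-t_k}(0)\big], \tag{B.6}$$
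where
$$M=h\sum_i\int_{t'}^t\partial_y\phi^a_{u+t-s}(e_i(s))\,\mathrm dv_i(s),\qquad \langle M\rangle=h\int_{t'}^t\mu_s\big((\partial_y\phi^a_{u+t-s})^2\big)\,\mathrm ds .$$
Let $t'\to-\infty$ and denote the resulting stochastic integral by $M^a_{t,u}$. Then
$$\mu_t(\phi_u^a)=\frac1{2a}+M^a_{t,u}+D^a_{t,u}-h\sum_{t_k\le t}\big[\phi^a_{u+t-t_k}(a)-\phi^a_{u+t-t_k}(0)\big], \tag{B.7}$$
with
$$D^a_{t,u}:=h\sum_{t_k\le t}\big[\phi^a_{u+t-t_k}(a)-\phi^a_{u+t-t_k}(b_k)\big]\ge0 .$$

## C Proof of Proposition 7

By the proof of Proposition 6, we may use the stationary MEF chain, with $t_k=kh$ for $k\in\mathbb Z$. Fix a large integer $p\geq4$, to be chosen in Step 3. Constants may depend on $p$. Put $\Lambda=\|b-1\|_p<\infty$. Steps 1–3 show that $\Lambda\le C\sigma$, and Step 4 identifies the variance.

By (B.3), for $u\ge h$ and $0\le t<h$,
$$h\sum_{j\ge0}\big[\phi^a_{u+t+jh}(a)-\phi^a_{u+t+jh}(y)\big]=d_a(y)-\frac{d_a(y)^2}{2a}+O(\sqrt u). \tag{C.1}$$
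Thus (B.7) becomes
$$\mu_t(\phi_u^a)=\frac{1-a^2}{2a}+M^a_{t,u}+D^a_{t,u}+O(\sqrt u), \tag{C.2}$$
with a deterministic error that is uniform in $a\ge1/2$. Abbreviate $M^a=M^a_{0,h}$.

**Step 1: Moment bounds.** Let $Y_j$ be identically distributed and $f_j\ge0$ nondecreasing. Then $\|\sum_jf_j(Y_j)\|_p\le\|\sum_jf_j(Y_0)\|_p$. To see this, expand the power, write each factor as an integral of indicators, and bound the probability of an intersection by the smallest of its probabilities. Taking $Y_j=d_a(b_{-j})$ and using (C.1) gives
$$\|D^a_{t,u}\|_p\le\Lambda+|a-1|+C\sqrt u .$$

Let $m(a)=\sup_{t,\,h\le u\le1}\|M^a_{t,u}\|_{2p}$. By (B.3), the quadratic variations are bounded by a constant, so $m(a)\le C$. The Burkholder–Davis–Gundy inequality, (B.3), and (C.2) give
$$m(a)^2\le Ch\Big(1+\int_h^1s^{-3/2}\big(\sqrt s+|a-1|+\Lambda+m(a)\big)\,\mathrm ds\Big).$$
Consequently,
$$m(a)^2\le C(\sigma^2+\varepsilon\Lambda+\varepsilon|a-1|). \tag{C.3}$$
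Define
$$\theta(y)=\min\Big\{1,\ y^{-2p}\sup_{a\ge1/2,\ |a-1|\le2y}m(a)^{2p}\Big\},\qquad \Xi=(\sigma^2+\varepsilon\Lambda)^{p/2}.$$
Using (C.3) for $y\le1/\varepsilon$ and $m\le C$ for larger $y$, we obtain
$$\int_0^\infty y^{p-1}\theta(y)\,\mathrm dy\le C(\Xi+\varepsilon^p\ln n)\le C\,\Xi. \tag{C.4}$$

**Step 2: Lower tail.** For $\xi\sim\mathcal N(0,h)$ and any $y$,
$$\mathbb P(|y+\xi|\ge a-\varepsilon)\ge\int_{-\varepsilon}^{\varepsilon}\phi_h^a(y+s)\,\mathrm ds\ge\varepsilon\,\phi_h^a(y),$$
because $g_h(y+s)+g_h(y-s)\ge2e^{-1/2}g_h(y)$ for $|s|\le\varepsilon$. The increments over the next slot are independent, so
$$\mathbb P(b_1<a-\varepsilon\mid\mathcal F_0)\le\exp\big(-\mu_0(\phi_h^a)/\varepsilon\big). \tag{C.5}$$
For $C\varepsilon\le y\le1$, take $a=1-y/2$. If $M^a\ge-y/4$, then (C.2) gives $\mu_0(\phi_h^a)\ge y/8$. Hence $\mathbb P(b<1-y)\le e^{-y/(8\varepsilon)}+C\theta(y)$, and
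$$\mathbb E(1-b)_+^p\le C\,\Xi. \tag{C.6}$$

**Step 3: Upper tail.** We use a good-$\lambda$ argument in the sense of [4]. Put $X=(b-1)_+$, $c=1/(32p)$, and $\eta=c/64$. Let $y\ge C\varepsilon$ with $C$ large, and let $\nu=\lfloor cny^2\rfloor$. Let $\mathcal A$ be the event that $b_{-j}\ge1+y$ for all $0\le j<\nu$.

Suppose that $b_0\ge1+3y/2$ but $\mathcal A$ fails. Then the sender's $|e_i|$ has moved from $1+y$ to $1+3y/2$ within time $cy^2$, without a reset. It has thus completed an upcrossing of $[1+y,1+5y/4]$ and then moved by a further $y/4$. Distinct broadcasts correspond to distinct upcrossings.

The process $(|e_i|-1-y)_+$, with the amounts removed at resets added back, is a submartingale with mean growth rate $\mathbb E(X-y)_+$. Doob's upcrossing argument bounds the rate of upcrossings per agent by $4\mathbb E(X-y)_+/y$. By the strong Markov property, the further displacement has probability at most $2e^{-1/(32c)}$. Each agent broadcasts at rate one, so
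$$\mathbb P(b_0\ge1+3y/2,\ \mathcal A^c)\le8e^{-p}\,\mathbb E(X-y)_+/y. \tag{C.7}$$

Let $I=[1+y,1+2y]$. Let $\mathcal A'$ be the event that $b_{-j}\in I$ for at least $\nu/2$ indices $0\le j<\nu$. Markov's inequality gives
$$\mathbb P(\mathcal A\setminus\mathcal A')\le2\,\mathbb P(X>2y). \tag{C.8}$$

To bound $\mathbb P(\mathcal A')$, put $\beta=(1-\eta y)_+$. For $a\in I$, equations (C.1) and (C.2) and $\mu_0(\phi_h^a)\ge0$ imply
$$h\sum_{j\ge0}\big[\phi^a_{(j+1)h}(b_{-j})-\phi^a_{(j+1)h}(\beta)\big]\le\frac{1-\beta^2}{2a}+M^a+O(\varepsilon)\le M^a+2\eta y. \tag{C.9}$$
Write the left side as $\Sigma_+^a-\Sigma_-^a$, collecting its positive and negative terms.

A term is negative only if $d_a(b_{-j})>a-\beta$. This requires $b_{-j}<\beta$ or $b_{-j}>2a-\beta\ge1+2y$. In $\mathbb E\Sigma_-^a$, stationarity lets us replace every $b_{-j}$ by the same $b$, after which all terms have the same sign. Then (C.1) gives
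$$\mathbb E\Sigma_-^a\le\mathbb E[X;X>2y]+\mathbb E[1-b;\,1-b>\eta y].$$

For $b\in I$ and $u\le cy^2$, the average of $\phi_u^a(b)$ over $a\in I$ is at least $1/(3y)$. For large $p$, we also have $\phi_u^a(\beta)\le2\sum_{j\ge1}g_u(jy)\le1/(12y)$. On $\mathcal A'$, the average of $\Sigma_+^a$ is therefore at least $h\nu/(8y)\ge4\eta y$. By (C.9), the average of $\Sigma_-^a$ or that of $M^a$ is at least $\eta y$. Hence
$$\mathbb P(\mathcal A')\le\frac{\mathbb E[X;X>2y]+\mathbb E[1-b;\,1-b>\eta y]}{\eta y}+C\theta(y). \tag{C.10}$$

Add (C.7), (C.8), and (C.10), and integrate against $py^{p-1}\mathrm dy$. The omitted range $y<C\varepsilon$ contributes at most $C\varepsilon^p$. With (C.4) and (C.6),
$$(2/3)^p\,\mathbb EX^p\le\big(8e^{-p}+(2+8192p)2^{-p}\big)\,\mathbb EX^p+C\,\Xi .$$
Fix $p$ so large that the coefficient on the right is below $(2/3)^p/2$. Together with (C.6), this gives $\Lambda^2\le C(\sigma^2+\varepsilon\Lambda)$. Thus $\Lambda\le C\sigma$, and $\|M^1\|_{2p}\le C\sigma$ by (C.3).

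**Step 4: The constant.** Let $f=(\partial_y\phi_u^1)^2$ with $h\le u\le1$. Itô's formula within one slot and (B.4) give
$$|\mathbb E\mu_t(f)-\rho(f)|\le\tfrac h2\rho(|f''|)\le Ch(u^{-2}+\sigma u^{-5/2})\le C\sigma u^{-3/2}.$$
Integrating (B.5) therefore yields
$$\mathbb E(M^1)^2=\frac{\sigma^2}{2\pi}+O(\varepsilon\sigma). \tag{C.11}$$

Next, fix $\lambda\in\mathbb R$ and let $a=1+\lambda\sigma$, with constants now depending on $\lambda$. We claim that $\|M^a-M^1\|_2=o(\sigma)$. By (C.2) and Step 1, both $\mathbb E\mu_t(\phi_u^a)$ and $\mathbb E\mu_t(\phi_u^1)$ are at most $C(\sqrt u+\sigma)$. By (B.3), kernel times $u\le\sigma^2$ and $u\geq1$ thus contribute $O(\varepsilon\sigma)$ to the variance of the difference.

For $\sigma^2\le u\le1$ and $|y|\le2$, apply the mean value theorem to the Gaussian terms centered near $\pm1$. The other terms are bounded, so
$$(\partial_y\phi_u^a-\partial_y\phi_u^1)^2\le C\sigma^2u^{-5/2}\phi_u^1+C .$$
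An error of modulus above 2 still exceeds 2 just before the next event with probability at least $1/2$. Hence $\mathbb E\mu_t(|y|>2)\le2\mathbb P(b>2)\le C\sigma^2$. These kernel times therefore contribute at most $Ch\int_{\sigma^2}^1(\sigma^2u^{-2}+1)\,\mathrm du=O(h)$, which proves the claim.

By (C.2), $\mu_0(\phi_h^a)\ge M^a-\lambda\sigma-o(\sigma)$. Since $\sigma/\varepsilon\to\infty$, the claim and (C.5) imply, for each $\delta>0$,
$$\mathbb P\big(b_1-1<(\lambda-\delta)\sigma,\ M^1>(\lambda+\delta)\sigma\big)\to0 .$$
Put $Z=(M^1-b_1+1)/\sigma$. Tightness and a finite grid of values of $\lambda$ show that $Z_+\to0$ in probability. Since $\|Z\|_p\le C$, also $\mathbb EZ_+\to0$.

Moreover, $\mathbb EZ\ge0$, because $\mathbb EM^1=0$ and $\mathbb Eb\le(\mathbb Eb^2)^{1/2}=1$. Thus $\mathbb E|Z|\le2\mathbb EZ_+\to0$, and $\|Z\|_2\to0$ by interpolation. With (C.11),
$$\mathbb E(b^2-1)^2=4\,\mathbb E(b-1)^2+O(\sigma^3)=(2/\pi+o(1))\sigma^2 .$$
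Equation (B.1) completes the proof. ∎

## D Proof of Proposition 8

**Step 1: Reduction to a stationary scheme.** Run the given scheme on $[0,H)$, let every agent broadcast at time $H$, and repeat with independent copies along the whole time axis. Shift time by a uniform phase, included in the seed. The resulting process is stationary and has finite moments. Its rate is at most $(\mathbb EN(H)+n)/H$, and its cost is the average of (2) over $[0,H]$.

Since $R_\gamma$ is proportional to rate times cost, the upper limit of the new ratio as $H\to\infty$ is at most the original ratio. It suffices to prove a uniform bound for these stationary schemes, rescaled to $r=n$. Put $T_k=n(t_{k+1}-t_k)$, so that $\mathbb E^0T=1$. We repeatedly use Campbell's formula,
$$\mathbb E\Big[h\sum_kf(t_k,b_k,T_k)\Big]=\int\mathbb E^0f(t,b,T)\,\mathrm dt .$$

**Step 2: Events must be nearly periodic.** With $K=17$ and $T'=\min\{T,K\}$, we show
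$$R^{\rm bl}\ge1+\tfrac12\mathbb E^0(T'-1)^2+\mathbb E^0(T-K)_+-C/n. \tag{D.1}$$
Condition on $\mathcal F_{t_k}$. The process $B(s)=\sqrt n\,(v(t_k+s/n)-v(t_k))$ is a standard Wiener process in $\mathbb R^n$. Until the next event, all estimates are determined by $\mathcal F_{t_k}$ and the elapsed time. Hence $R^{\rm bl}$ is at least the average over broadcasts of $\frac2n\int_0^\infty V(s)\,\mathrm ds$, where
$$V(s):=\inf_{y\in\mathbb R^n}\mathbb E[|B(s)-y|^2;T>s].$$

Let $F(s)=\mathbb P(T>s)$. The Cauchy–Schwarz inequality in the direction of the mean gives $|\mathbb E[B(s);T>s]|^2\le sF(s)$. Thus $V(s)\ge\mathbb E[|B(s)|^2;T>s]-s$. The martingale $Q(s)=|B(s)|^2-ns$ satisfies
$$\mathbb E\int_0^{T'}Q\,\mathrm ds=\mathbb E[(T'-1)Q(T')],\qquad \mathbb EQ(T')^2\le2nK^2.$$
By Young's inequality,
$$\frac2n\int_0^KV\,\mathrm ds\ge2\mathbb ET'-1+\tfrac12\mathbb E(T'-1)^2-\frac{5K^2}n .$$

For $s>K$, the density of $B(s)$ given $T>s$ is at most $(2\pi s)^{-n/2}/F(s)$. This bounds its entropy from below. An isotropic Gaussian maximizes entropy for a given total variance, so $V(s)\ge nsF(s)^{1+2/n}/e$. Distinguishing whether $F(s)\ge s^{-n/4}$ gives
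$$\tfrac2nV(s)\ge3F(s)-3s^{-n/4}.$$
Integrating over $s>K$, adding the two ranges, and using $\mathbb E^0T=1$ proves (D.1).

We may assume $R_\gamma\le1-2w/3+\sigma^2$, since otherwise the claim holds. As $w$ stays away from 0 and 1, (B.1) and (D.1) imply
$$\mathbb E^0(b^2-1)^2\le C\sigma^2,\qquad \mathbb E^0|T-1|\le C\sigma,\qquad \mathbb E^0[T;T>K]\le C\sigma^2. \tag{D.2}$$
By the same two equations, it remains to prove
$$\tfrac14\mathbb E^0(b^2-1)^2\ge(1-o(1))\frac{\sigma^2}{2\pi}. \tag{D.3}$$

For an integrable function $f$ of bounded variation on $\mathbb R$,
$$h\sum_kf(-t_k)-\int f=h\sum_k(1-T_k)f(-t_k)+\sum_k\int_0^{hT_k}[f(-t_k)-f(-t_k-s)]\,\mathrm ds .$$
By Campbell's formula, the expected modulus is at most
$$\|f\|_{L^1}\,\mathbb E^0|T-1|+\mathbb E^0\big[T\min\{hT\,\mathrm{TV}(f),\,2\|f\|_{L^1}\}\big].$$
Splitting at $T=K$ and using (D.2), we obtain
$$\mathbb E\Big|h\sum_kf(-t_k)-\int f\Big|\le C\big(\sigma\|f\|_{L^1}+h\,\mathrm{TV}(f)\big). \tag{D.4}$$

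**Step 3: The transmitted increments must absorb the noise.** Fix $\eta\in(0,1/8)$ and put
$$\ell=n^{-1/2+\eta},\qquad u_0=n^{-\eta},\qquad a=1+\ell,\qquad \psi_u=\phi^a_{h+u}.$$
For $0\le u<u_0$, define $f(u)=\psi_u(1)-\psi_u(0)$ and $\chi(u)=\psi_u'(1)\ge0$. Extend both functions by zero, and write
$$\psi_u(b)-\psi_u(0)=f(u)+\chi(u)\frac{b^2-1}2+\omega_u(b).$$
By (B.2) and (B.3),
$$\int\chi\le1,\qquad \mathrm{TV}(\chi)\le C\ell^{-2},\qquad \|f\|_{L^1}\le C\sqrt{u_0},\qquad \mathrm{TV}(f)\le C/\varepsilon .$$

Apply (B.6) with $t'=-u_0$, $t=0$, and $u=h$. Three of the resulting terms are $o(\sigma)$ in $L^1$.

(i) *The left side.* For $|y|<1+\ell/2$, the function $\psi_0(y)$ is smaller than any power of $1/n$. By the formula for the density of $\rho$, the remaining $y$ contribute to $\rho(\psi_0)$ at most
$$C\,\mathbb E^0[b^2-1;\,b>1+\ell/2]\le C\sigma^2/\ell .$$

(ii) *The remainder.* We have $\int_0^{u_0}|\omega_u(b)|\,\mathrm du\le C(b-1)^2/\ell$. For $|b-1|\le\ell/2$, this follows from Taylor's formula and $|\psi_u''|\le C(u+\ell^2)^{-3/2}$. Otherwise, use $\int\chi\le1$ and $\int|\psi_u(b)-\psi_u(1)|\,\mathrm du\le|b-1|$. The latter follows from (B.2), because the difference has constant sign. Campbell's formula now bounds the sum of the remainders by $C\sigma^2/\ell$.

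(iii) *The timing error.* By (D.4), $h\sum_kf(-t_k)-\int f$ has $L^1$ norm at most $C(\sigma\sqrt{u_0}+\varepsilon)$.

Consequently,
$$Y:=h\sum_k\chi(-t_k)\frac{b_k^2-1}2=M+Z+\mathcal R, \tag{D.5}$$
where $Z$ is bounded and $\mathcal F_{-u_0}$-measurable, and $\mathbb E|\mathcal R|=o(\sigma)$.

Fix $\lambda>0$. Let $\tilde M$ be the stochastic integral defining $M$, stopped when its modulus reaches $\lambda\sigma$ or at time $-\ell^2$, whichever comes first. Multiplying (D.5) by $\tilde M$ gives
$$\mathbb E[Y\tilde M]=\mathbb E\tilde M^2+o(\sigma^2).$$
On the other hand, Young's inequality in each summand gives
$$2\mathbb E[Y\tilde M]\le\tfrac14\mathbb E^0(b^2-1)^2+\mathbb E\Big[\tilde M^2\,h\sum_k\chi(-t_k)\Big].$$
Apply (D.4) to $\chi$. Since $h/\ell^2\to0$ and $|\tilde M|\le\lambda\sigma$, the last term is at most $\mathbb E\tilde M^2+o(\sigma^2)$. Hence
$$\tfrac14\mathbb E^0(b^2-1)^2\ge\mathbb E\tilde M^2-o(\sigma^2). \tag{D.6}$$

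**Step 4: The size of the noise.** Let $\Gamma$ be the quadratic variation of the unstopped integral over $[-u_0,-\ell^2]$. By (B.5) with $\kappa\le C\ell$,
$$\mathbb E\Gamma=(1-3\eta)\frac{\sigma^2}{2\pi}+O(h).$$
By Doob's inequality, the level $\lambda\sigma$ is reached during this interval with probability at most $\lambda^{-2}$.

It remains to show that this event carries little of $\Gamma$. Consider (B.7) for $\ell^2\le u\le1$. Its terms satisfy the following bounds.

- By (B.3) and (B.5), $\|M^a_{t,u}\|_2\le C\sigma$.
- By Campbell's formula and (B.2), $\mathbb ED^a_{t,u}\le\mathbb E^0|b-a|\le C\ell$.
- By (D.4), the last sum is within $C\sigma$ in $L^1$ of a number $a/2+O(\sqrt u)$.

Since $a>1$, we get $\mathbb E(\mu_t(\phi_u^a)-C\sqrt u)_+\le C\ell$. The last bound in (B.3) then gives $\Gamma\le C\sigma^2+\Gamma'$, where $\Gamma'\ge0$ and
$$\mathbb E\Gamma'\le Ch\ell\int_{\ell^2}^1u^{-3/2}\,\mathrm du\le Ch.$$
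Therefore,
$$\mathbb E\tilde M^2\ge\mathbb E\Gamma-C\sigma^2/\lambda^2-Ch .$$
Insert this into (D.6). All estimates are uniform over schemes satisfying (D.2). Letting $n\to\infty$, then $\lambda\to\infty$, and then $\eta\to0$ proves (D.3). ∎
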